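# A Nearly Optimal Method for Equality Constrained Minimization on a Nondegenerate Level Set of the Square Sum

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $M$ be the square sum of the Lagrange equations of a minimization problem with equality constraints. Suppose that the level set $\{M<r^2\}$ is connected, that its Lagrange point is a local minimizer, and that on this set the eigenvalues of the Jacobian of the Lagrange equations have absolute values in $[\mu,\kappa\mu]$. No convexity, no bound on third derivatives and no bound outside the set is assumed.

We give an algorithm which, given $\mu,\kappa,r$ and any initial value with residual at most $r/2$, reduces the residual by a factor $\varepsilon$ with
$$O\big((\kappa^{2/3}+\kappa^{1/2}\log(1/\varepsilon))\log^2\kappa\big)$$
evaluations of the objective gradient, the constraints and their Jacobian. We also prove that in high dimension order $\kappa^{2/3}$ evaluations are necessary, even for randomized methods that receive derivatives of all orders.

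## 1. Introduction

Sok (12) solved equality constrained problems by gradient steps on the square sum of the Lagrange equations, and proved local linear convergence. If the Jacobian of these equations has condition number $\kappa$, that iteration can need order $\kappa^2$ steps to halve the residual. We ask how many evaluations are really needed when its regularity conditions hold uniformly on a level set of the square sum.

Li and Fukushima (5) obtained global convergence of a quasi-Newton method under a level set condition of this type. The global rates of Abernethy, Lai and Wibisono (1) for descent on the square sum, and of Polyak and Tremba (9) for damped Newton steps, depend on a Lipschitz constant of the Jacobian. Su, Zhang and Zhao (13, 14) studied functions with uniformly nonsingular Hessians of any index. Their alternation of descent and ascent steps can need order $\kappa^2$ steps already on quadratics.

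For globally convex unconstrained problems, Nesterov's method (8) has the exponent $1/2$. Its analysis does not apply here. A level set of the square sum need not be convex, and an extrapolated point may fall where nothing is known about the functions.

We show that, for a local minimizer in a connected level set, the exponent is $2/3$. If the radius of the level set is $R\ge2$ times the initial residual, the dimension-independent complexity of deterministic first-order methods is
$$(\kappa/R)^{2/3}+\kappa^{1/2}\log(1/\varepsilon), \tag{1.1}$$
up to a factor $O(\log^2\kappa)$. The upper bound is Theorem 4.1, and the necessity of the first term is Theorem 5.1. The necessity of the second term is classical for quadratics; see Nemirovski (6). If only products with the constraint Jacobian and its transpose are allowed, the algorithm has the exponent $7/6$, compared with $2$ for the square sum iteration.

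Several ingredients are known.

- The hidden convexity of augmented Lagrangians and the proximal method of multipliers are due to Rockafellar (10, 11).
- The telescoping estimate for proximal points goes back to Brézis and Lions (2).
- The hard problem uses the staggered affine functions of Nemirovski (7), and random rotations as in Carmon et al. (3).
- The closest occurrence of the exponent $2/3$ is the ball oracle theory of Carmon et al. (4). There the function is convex and accessible everywhere.

## 2. Problems with Equality Constraints

Let $f:R^n\to R$ and $g:R^n\to R^m$ be twice continuously differentiable, with $m\ge0$. The problem is
$$\text{minimize } f(x)\quad\text{subject to } g(x)=0. \tag{2.1}$$
Write $\nu=(x,\lambda)$, $L(\nu)=f(x)+\lambda^tg(x)$, $B=\partial g/\partial x$ and $H=L_{xx}$. Put
$$Y(\nu)=(L_x(\nu),g(x)),\qquad M(\nu)=\|Y(\nu)\|^2,\qquad A(\nu)=\begin{bmatrix}H&B^t\\B&0\end{bmatrix}.$$
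Vector norms are Euclidean, and matrix norms are operator norms.

Given $r>0$, $\mu>0$ and $\kappa\ge2$, we impose the following conditions.

**(C1)** The set $\Omega=\{\nu:M(\nu)<r^2\}$ is nonempty and connected.

**(C2)** On $\Omega$, every eigenvalue of $A$ has absolute value in $[\mu,\kappa\mu]$.

**(C3)** At some point of $\Omega$, $H$ is positive semidefinite on the null space of $B$.

By Lemma 4.1 below, (C1) and (C2) give a unique zero of $Y$, and (C3) then says that it is a local minimizer. Unlike (12), we allow $H$ to be indefinite.

One *evaluation* returns $\nabla f(x)$, $g(x)$ and $B(x)$ at a chosen point $x$. Arithmetic is exact.

## 3. Derivation of the Method

By rescaling the functions and the variables we take $\mu=r=1$. We may increase $\kappa$ so that $\kappa\ge100$. Put $K=4\kappa$ and
$$S=\operatorname{diag}(I_n,2I_m),\qquad P=\operatorname{diag}(I_n/K,I_m).$$
Define
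$$w(\nu)=(x,2g(x)),\qquad p(\nu)=SY(\nu)-(0,\lambda/2). \tag{3.1}$$
For a target value $\hat p=(\hat p_1,\hat p_2)$ of $p$, define
$$q(\nu)=p(\nu)-\hat p,\qquad U(\nu)=w(\nu)+Pq(\nu). \tag{3.2}$$
We shall see that, where $q$ is small, it is the gradient of a convex function of $U$.

To evaluate this gradient at $u=(u_1,u_2)$ we must solve $U(\nu)=u$. Start from $x=u_1$, and repeatedly compute $(x^+,\lambda^+)$ from the linear equations
$$
\begin{aligned}
x^++\big(\nabla f(x)+B(x)^t\lambda^+-\hat p_1\big)/K&=u_1,\\
4\big(g(x)+B(x)(x^+-x)\big)-\lambda^+/2-\hat p_2&=u_2.
\end{aligned}\tag{3.3}
$$
Eliminating $\lambda^+$ leaves the positive definite matrix $KI+8B^tB$, so the iteration is always defined.

A *probe at $u$* makes $\lceil c_0\log K\rceil$ such iterations, where $c_0$ is a sufficiently large absolute constant. Given a tolerance $\delta$, the probe *succeeds* if its last iterate $\nu$ satisfies
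$$\|Y(\nu)\|<1,\qquad \|q(\nu)\|<1/8,\qquad \|U(\nu)-u\|\le\delta/K. \tag{3.4}$$
It then returns $\nu$ and $q(\nu)$.

The algorithm follows a sequence of proximal points of the convex function, with step $h$. It reaches each of them by an accelerated iteration, which shortens its extrapolation whenever the gradient becomes too large. Apart from logarithms, halving the residual takes $O(\sqrt{K/h})$ full steps and $O(Kh)$ shortened steps. These counts balance at $h=K^{-1/3}$.

**Algorithm**

Take $\nu=\nu^{(0)}$ with $\|Y(\nu^{(0)})\|\le1/2$.

**Step 1 (start of a stage).** If $\|Y(\nu)\|\le\varepsilon\|Y(\nu^{(0)})\|$, stop. Otherwise put
$$\hat p=p(\nu)-SY(\nu)/100,\qquad \rho=\|Y(\nu)\|/50,\qquad G=\min\{1/100,K\rho\},$$
$$h=\min\{1,K^{-1/3}(G/\rho)^{4/3}\},\qquad \tau_0=(8hK)^{-1/2},\qquad \delta=\rho K^{-9}.$$

**Step 2 (start of a phase).** Put $u=v=U(\nu)$ and $\alpha=\beta=q(\nu)$.

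**Step 3.** For $0\le\tau\le\tau_0$, write
$$v_\tau=\frac{v+\tau(u-h\beta)}{1+\tau},\qquad \alpha_\tau=\frac{\alpha+\tau\beta}{1+\tau}.$$
If the probe at $v_\tau$ returns $\tilde q$, put $\tilde d=\tilde q-\alpha_\tau$. Call $\tau$ *low* if the probe succeeds and $\|\tilde d\|<G$. Call it *high* if the probe fails or $\|\tilde d\|>2G$.

- If $0$ is not low, select $\tau=0$.
- Otherwise, if $\tau_0$ is not high, select $\tau=\tau_0$.
- Otherwise bisect $[0,\tau_0]$, keeping one low and one high endpoint, and select the first midpoint that is neither.

The step is *full* if $\tau=\tau_0$, and *short* otherwise.

**Step 4.** With the selected $\tau$, replace $(v,\alpha,\beta)$ by
$$v^+=v_\tau-\frac{\tilde d}{2K},\qquad \alpha^+=\alpha_\tau+\frac{\tilde d}{2hK},\qquad \beta^+=\frac{\beta+\tau\tilde q}{1+\tau}. \tag{3.5}$$

**Step 5.** Repeat Steps 3 and 4 until $J=\lceil14\ln K/\tau_0\rceil$ full steps have been made. Then probe at $v$, and replace $\nu$ by the returned point.

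**Step 6.** Perform Steps 2–5 a total of $\lceil20/h\rceil$ times, and return to Step 1.

## 4. Theoretical Basis of the Algorithm

**Theorem 4.1.** Assume (C1)–(C3), with $\mu,\kappa,r$ known. Let $\|Y(\nu^{(0)})\|\le r/R$, where $R\ge2$, and let $0<\varepsilon\le1/2$. The algorithm finds $\nu$ with $\|Y(\nu)\|\le\varepsilon\|Y(\nu^{(0)})\|$ in at most
$$C\big((\kappa/R)^{2/3}+\kappa^{1/2}\log(1/\varepsilon)\big)\log^2\kappa$$
evaluations, where $C$ is an absolute constant. Each solution of (3.3) can be replaced by $O(\kappa^{1/2})$ products with $B$ and $B^t$.

The proof rests on five lemmas. We keep the normalization of Section 3.

**Lemma 4.1.** The map $Y$ is a diffeomorphism of $\Omega$ onto the open unit ball, and its inverse is $1$-Lipschitz. At every point of $\Omega$,
$$\|B^t\eta\|\ge\|\eta\|,\qquad \xi^tH\xi+4\|B\xi\|^2\ge\tfrac12\big(\|\xi\|^2+4\|B\xi\|^2\big) \tag{4.1}$$
for all $\eta$ and $\xi$. If $\|Y(\nu)\|+\kappa\|\nu'-\nu\|<1$, then the segment $[\nu,\nu']$ lies in $\Omega$, and $Y$ is $\kappa$-Lipschitz on it.

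*Proof.* On $\Omega$, $Y$ is a local diffeomorphism with $\|A^{-1}\|\le1$. A partial lift of a smooth path in the ball therefore has finite length, and its limit lies in $\Omega$. So all such paths lift, and $Y$ is a covering of the ball. By (C1) it is bijective. The Lipschitz bound follows because the ball is convex. The last assertion follows from $\|A\|\le\kappa$ by considering a first exit point.

Since $A(0,\eta)=(B^t\eta,0)$, the first inequality in (4.1) holds, and $B$ has rank $m$.

Let $\xi\in\ker B$ be an eigenvector of the restriction of the form $H$ to $\ker B$, with eigenvalue $\gamma$. Then $A(\xi,\eta)=(\gamma\xi,0)$ for some $\eta$, so $|\gamma|\ge1$. By continuity, (C1) and (C3), all these eigenvalues are at least $1$ throughout $\Omega$.

For arbitrary $\xi$, put $b=B\xi$, $(\xi_2,\eta_2)=A^{-1}(0,b)$ and $\xi_1=\xi-\xi_2$. Then $B\xi_1=0$, $H\xi_2=-B^t\eta_2$ and $\|\xi_2\|,\|\eta_2\|\le\|b\|$. Hence
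$$\xi^tH\xi=\xi_1^tH\xi_1-\eta_2^tb\ge\|\xi_1\|^2-\|b\|^2.$$
Together with $\|\xi\|^2\le2\|\xi_1\|^2+2\|b\|^2$, this gives (4.1). ∎

Fix a stage that starts at $\nu_0$, and suppose that $y_0=Y(\nu_0)$ has norm at most $1/2$. Then
$$\|q(\nu_0)\|\le\rho\le G\le1/100,\qquad K^{-1/3}\le h\le1.$$

**Lemma 4.2.**

(a) On $\Omega$ we have $\|Y(\nu)-Y(\nu')\|\le\frac43\|p(\nu)-p(\nu')\|$. If $\nu\in\Omega$ and $\|q(\nu)\|\le\rho/24$, then $\|Y(\nu)\|\le0.995\|y_0\|$.

(b) There is a convex function $\phi$ on $R^{n+m}$, with $K$-Lipschitz gradient, such that for $\|q\|<1/8$,
$$\nabla\phi(u)=q\iff (u,q)=(U(\nu),q(\nu))\ \text{ for some }\nu\in\Omega.$$
Any two such pairs satisfy
$$\langle q-q',u-u'\rangle\ge\tfrac13\|u-u'\|^2. \tag{4.2}$$

*Proof.* Regard $\nu$ as a function of $y=Y(\nu)$. By (3.1),
$$y=S^{-1}p+(0,\lambda(y)/4), \tag{4.3}$$
and $\lambda(y)$ is $1$-Lipschitz. For two points, put $z=S^{-1}(p-p')$. Then
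$$\|y-y'\|\le\tfrac43\|z\|,\qquad \|y-y'-z\|\le\tfrac13\|z\|.$$
For $\nu'=\nu_0$ we have $z=-y_0/100+S^{-1}q(\nu)$. Since $\rho/24=\|y_0\|/1200$, part (a) follows.

If $\|p-p(\nu_0)\|<1/4$, the right side of (4.3) is a contraction of the closed ball of radius $1/3$ about $y_0$ into itself. Thus every such $p$ comes from a point $\nu(p)\in\Omega$. This point is unique by (a), and it is continuously differentiable in $p$.

Put $\Psi=f+2\|g\|^2$. Direct differentiation gives
$$\langle p,dw\rangle=d\Psi,\qquad \langle dp,dw\rangle=dx^tH\,dx+4\|B\,dx\|^2.$$
By the first identity, $\psi(p)=\langle p,w\rangle-\Psi$ has gradient $w$. By the second identity and (4.1), $\langle dp,dw\rangle\ge\frac12\|dw\|^2$. Therefore $0\preceq\nabla^2\psi\preceq2I$.

On the ball $\|q\|\le1/8$, the function $\chi(q)=\psi(\hat p+q)+\frac12q^tPq$ has gradient $U$, and $I/K\preceq\nabla^2\chi\preceq3I$. Take
$$\phi(u)=\max_{\|q\|\le1/8}\{\langle q,u\rangle-\chi(q)\}.$$
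Its gradient is the maximizer, which is $K$-Lipschitz in $u$. The condition for an interior maximum is the stated equivalence. Finally, $u-u'=T(q-q')$ for a mean $T$ of Hessians of $\chi$, and $T\succeq T^2/3$. This gives (4.2). ∎

**Lemma 4.3.** A successful probe at $u$ returns $\nabla\phi(u)$ with error at most $\delta$. If $\|\nabla\phi(u)\|\le6G$, the probe succeeds. Both statements remain true if (3.3) is solved approximately with $O(\kappa^{1/2})$ products.

*Proof.* The first statement follows from (3.4) and Lemma 4.2(b).

Suppose $\|\nabla\phi(u)\|\le6G$. By Lemma 4.2, $u=U(\bar\nu)$ for a point $\bar\nu=(\bar x,\bar\lambda)$ with $\|Y(\bar\nu)\|<0.6$. Let $e=x-\bar x$ be the error of an iterate. Initially $\|e\|\le6G/K$, so $\kappa\|e\|\le1/64$. We show that under this bound the error contracts.

The segment from $\bar\nu$ to $(x,\bar\lambda)$ lies in $\Omega$. With $B=B(x)$, put
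$$r_1=L_x(x,\bar\lambda)-L_x(\bar\nu),\qquad r_2=g(x)-g(\bar x)-Be.$$
Then $\|r_1\|\le\kappa\|e\|$.

Let $\eta$ satisfy $\|B^t\eta\|\le1/4$. Then $\|Y(x,\bar\lambda+\eta)\|\le0.6+1/64+1/4$, so the segment from $(x,\bar\lambda+\eta)$ to $(\bar x,\bar\lambda+\eta)$ also lies in $\Omega$. Subtracting the matrices $H$ on the two segments gives $\|\nabla^2(\eta^tg)\|\le2\kappa$ on $[x,\bar x]$. Thus $|\eta^tr_2|\le\kappa\|e\|^2$ for all such $\eta$. By duality, the least norm solution of $B\zeta=r_2$ satisfies
$$\|\zeta\|\le4\kappa\|e\|^2\le\|e\|/16.$$

Put $e^+=x^+-\bar x$ and $\eta^+=\lambda^+-\bar\lambda$. Subtracting $U(\bar\nu)=u$ from (3.3) gives
$$Ke^++B^t\eta^+=-r_1,\qquad \eta^+=8B(e^++\zeta).$$
Hence $(KI+8B^tB)(e^++\zeta)=K\zeta-r_1$, and
$$\|e^+\|\le2\|\zeta\|+\|r_1\|/K\le\tfrac38\|e\|,\qquad \|\eta^+\|=O(\kappa\|e\|).$$

The spectrum of $KI+8B^tB$ lies in $[K,K(1+2\kappa)]$. So $O(\kappa^{1/2})$ Chebyshev steps, started at $x$, approximate $x^+$ within $\|x^+-x\|/16$. Define $\lambda^+$ from this approximation by the second equation of (3.3). We still have $\|e^+\|\le\|e\|/2$ and $\|\eta^+\|=O(\kappa\|e\|)$.

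In either version, the $j$-th iterate is within $O(2^{-j}G)$ of $\bar\nu$. Near $\bar\nu$, the maps $Y,q,U$ are $O(\kappa)$-Lipschitz. Since $G/\delta\le K^{10}$, the tests (3.4) hold after $O(\log K)$ iterations. ∎

Now fix a phase that starts with $q_0=\nabla\phi(u)$ and $\|q_0\|\le\rho$. Let $u_*$ minimize $\phi(z)+\|z-u\|^2/(2h)$, and put $q_*=\nabla\phi(u_*)$. Then $u_*=u-hq_*$. Monotonicity of $\nabla\phi$ gives $\langle q_0-q_*,q_*\rangle\ge0$, so $\|q_*\|\le\|q_0\|$. We may therefore apply (4.2), which yields
$$\|q_*\|\le\frac{\|q_0\|}{1+h/3}\le(1-h/4)\|q_0\|. \tag{4.4}$$

Define
$$\Delta=\|q_0\|^2-\|q_*\|^2,\qquad D(v)=\phi(v)-\phi(u_*)-\langle q_*,v-u_*\rangle,$$
$$E(v,\alpha,\beta)=D(v)+\tfrac h2\|\alpha-q_*\|^2+\tfrac h2\|\beta-q_*\|^2.$$
The function $D$ is nonnegative and convex, and $\|\nabla D\|^2\le2KD$. At the start of the phase,
$$E\le h\langle q_0-q_*,q_*\rangle+h\|q_0-q_*\|^2\le h\Delta. \tag{4.5}$$
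The short steps will be charged to $\Delta$, whose sum over the phases telescopes.

**Lemma 4.4.** Let $0\le\tau\le\tau_0$, $q=\nabla\phi(v_\tau)$ and $d=q-\alpha_\tau$. If (3.5) is performed with these exact values, then
$$(1+\tau)E^+\le E-\frac{\|d\|^2}{8K}.$$

*Proof.* Let a bar denote subtraction of $q_*$. We have
$$(v_\tau-v)+\tau(v_\tau-u_*)=-\tau h\bar\beta.$$
Since $D$ is convex, $D(u_*)=0$ and $\nabla D(v_\tau)=\bar q$, it follows that
$$(1+\tau)D(v_\tau)\le D(v)-\tau h\langle\bar q,\bar\beta\rangle.$$
Expanding the squares gives
$$(1+\tau)\|\bar\alpha_\tau\|^2=\|\bar\alpha\|^2+\tau\|\bar\beta\|^2-\tau(1+\tau)\|\alpha_\tau-\beta\|^2,$$
$$(1+\tau)\|\bar\beta^+\|^2=(1-\tau)\|\bar\beta\|^2+2\tau\langle\bar q,\bar\beta\rangle+\frac{\tau^2}{1+\tau}\|q-\beta\|^2.$$
Add these three relations with weights $1,h/2,h/2$. Using $\|q-\beta\|^2\le2\|d\|^2+2\|\alpha_\tau-\beta\|^2$ and $\tau\le1$, we obtain
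$$(1+\tau)E(v_\tau,\alpha_\tau,\beta^+)\le E+h\tau^2\|d\|^2.$$

The updates of $v$ and $\alpha$ form one gradient step, with step size $1/(2K)$, from $z=0$ for the convex function
$$z\longmapsto D(v_\tau+z)+\tfrac h2\|\bar\alpha_\tau-z/h\|^2. \tag{4.6}$$
Its gradient is $2K$-Lipschitz and equals $d$ at $0$. So this step lowers $E$ by at least $\|d\|^2/(4K)$. Finally, $h\tau^2\le1/(8K)$. ∎

**Lemma 4.5.** The phase is well defined and has at most $64Kh\Delta/G^2+1$ short steps. A full step uses two probes, and a short step uses $O(\log K)$ probes. The phase ends with $\|q(\nu)-q_*\|\le\rho K^{-2}$.

*Proof.* We show by induction that throughout the phase
$$E\le2h\rho^2,\qquad \|\nabla\phi(v)-\alpha\|\le3G. \tag{4.7}$$
Both bounds hold initially.

*Selection of $\tau$.* By (4.7), $\|\alpha\|,\|\beta\|\le3\rho$ and $\|\nabla\phi(v)\|\le6G$. So the probe at $v$ succeeds. Also $\|v-u\|\le21G$ by (4.2). Hence $d(\tau)=\nabla\phi(v_\tau)-\alpha_\tau$ is $O(KG)$-Lipschitz in $\tau$.

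At a low value, $\|d(\tau)\|\le G+\delta$. At a high value, $\|d(\tau)\|\ge2G-\delta$; this includes failed probes, by Lemma 4.3. The bisection therefore ends after $O(\log K)$ probes.

*Change of $E$.* The probe error moves $v^+$ by at most $\delta/(2K)$, and each of $\alpha^+,\beta^+$ by at most $\delta$. Since $\sqrt D$ is $\sqrt{K/2}$-Lipschitz, it changes $\sqrt{E^+}$ by at most $2\sqrt h\,\delta$. So it changes $E^+$ by at most $10h\rho\delta$. By Lemma 4.4, a full step gives
$$E^+\le E/(1+\tau_0)+10h\rho\delta.$$
In a short step $\|d\|\ge G/2$, and thus
$$E^+\le E-\frac{G^2}{32K}+10h\rho\delta\le E-\frac{G^2}{64K}.$$
Since $K\ge400$, we have $J\le K^2/10$. The error terms of all full steps therefore total at most $h\rho^2K^{-7}$. With (4.5), this preserves the first bound in (4.7) and gives the stated number of short steps. In particular there are at most $64K+1$ of them.

*The second bound in (4.7).* The gradient of (4.6) at the new point is $\nabla\phi(v^+)-\alpha^+$. The exact gradient step does not increase the gradient norm of this convex function, and the probe error adds at most $\delta$. So after a step with $\tau>0$ this norm is at most $2G+2\delta$, and each step with $\tau=0$ adds at most $\delta$. It stays below $2G+(64K+3)\delta\le3G$. This completes the induction.

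*End of the phase.* Since $(1+\tau_0)^{-J}\le K^{-7}$, the final value of $E$ is at most $2\rho^2K^{-7}$. Hence $\|\nabla\phi(v)-q_*\|\le2\rho K^{-3}$. The last probe succeeds and adds an error of at most $\delta$. ∎

*Proof of Theorem 4.1.* Let $q^{(i)}$ be the value of $q(\nu)$ after $i$ phases of a stage. By (4.4) and Lemma 4.5,
$$\|q^{(i+1)}\|\le(1-h/4)\|q^{(i)}\|+\rho K^{-2}.$$
So $\|q^{(i)}\|\le\rho$ throughout the stage, and at its end
$$\|q(\nu)\|\le(e^{-5}+4/K)\rho\le\rho/24.$$
By Lemma 4.2(a), each stage multiplies $\|Y\|$ by at most $0.995$. There are thus $O(\log(1/\varepsilon))$ stages.

Within one stage,
$$\sum\Delta\le\rho^2+2\lceil20/h\rceil\rho^2K^{-2}\le2\rho^2.$$
Each probe uses $O(\log K)$ evaluations. By Lemma 4.5 and the choice of $h$, the stage uses
$$O\Big(\big(\sqrt{K/h}+Kh\rho^2/G^2\big)\log^2K\Big)=O\Big(\big(\sqrt K+(K\rho/G)^{2/3}\big)\log^2K\Big)$$
evaluations. Here $K\rho/G=\max\{1,100K\rho\}$, and $\rho$ decreases geometrically from at most $1/(50R)$. Summing over the stages proves the bound. The statement about products is contained in Lemma 4.3. ∎

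If the level set has several components, the same proof applies to one component satisfying (C2) and (C3), provided that membership in it can be tested in (3.4).

## 5. Optimality of the Exponent

In this section a method may be randomized and may query arbitrary points. At each point it receives all derivatives of $f$ and $g$.

**Theorem 5.1.** Let $m\ge0$ and $R\ge2$, and suppose that $N=\lfloor(\kappa/R)^{2/3}/144\rfloor\ge1$. Let $n$ be sufficiently large. For every method making fewer than $N$ queries, there is a $C^\infty$ problem (2.1) with the following properties.

- It satisfies (C1)–(C3) with $\mu=1$ and $r=R$, and $\|Y(0)\|=1$.
- The constraints are linear, and $H$ is positive definite on $\Omega$.
- With probability at least $9/10$, the output of the method has $\|Y\|>1/2$.

It suffices to treat $m=0$. For general $m$, append variables $x'\in R^m$, add $\|x'\|^2/2$ to the objective, and take $g=\sqrt2\,x'$. The new eigenvalues of $A$ are $2$ and $-1$, and the level set remains connected.

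Let $v_0,\dots,v_N$ be orthonormal vectors in $R^n$. Put $\sigma=18R/\kappa$, $\theta=1/(4\sqrt N)$, and
$$s_i(x)=\theta\Big(\langle v_0,x\rangle-\frac i{8N}\Big)-\langle v_i,x\rangle,\qquad i=1,\dots,N.$$
The choice of $N$ gives
$$\theta/(8N)\ge3\sigma. \tag{5.1}$$
Let $\omega$ be a smooth convex function that vanishes on $(-\infty,0]$, with $\omega''\le1$ on $[0,\sigma]$ and $\omega'(\sigma)\ge\sigma/2$. Define
$$f_0(x)=\tfrac12\|x-v_0\|^2+\frac\kappa3\sum_{i=1}^N\omega(s_i(x)),\qquad \Omega_0=\{x:\|\nabla f_0(x)\|<R\}.$$

**Lemma 5.1.** The set $\Omega_0$ is connected. On it we have $\|x\|<R+1$, $s_i<\sigma$ for all $i$, and $I\preceq\nabla^2f_0\preceq\kappa I$. If $|\langle v_N,x\rangle|\le\sigma/4$, then $\|\nabla f_0(x)\|>1/2$.

*Proof.* The function $f_0$ is $1$-strongly convex, and $\nabla f_0(0)=-v_0$. Thus $\nabla f_0$ is a homeomorphism, $\Omega_0$ is connected, and $\|x\|<R+1$ on $\Omega_0$. On this set,
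$$\frac\kappa3\,\omega'(s_i)=\langle v_i,x-\nabla f_0(x)\rangle<3R.$$
Hence $\omega'(s_i)<\sigma/2$, so $s_i<\sigma$. The matrix with rows $\nabla s_i$ has squared norm $1+N\theta^2=17/16$. This gives the Hessian bound.

At $v_0+\theta\sum_{i\ge1}v_i$ the value of $f_0$ is $1/32$. Its minimizer $x_*$ therefore has $\langle v_0,x_*\rangle\ge3/4$. If $x\in\Omega_0$ and $|\langle v_N,x\rangle|\le\sigma/4$, then $s_N<\sigma$ and (5.1) give $\langle v_0,x\rangle<1/4$. So $\|\nabla f_0(x)\|\ge\|x-x_*\|>1/2$. Outside $\Omega_0$ the claim is immediate. ∎

We next remove the information that $f_0$ would reveal far from $\Omega_0$. Let $c(x)=Z\sqrt{1+\|x\|^2}$. Let $\ell$ be smooth, with $0\le\ell'\le1$, $\ell(s)=s$ for $s\le0$, and $\ell$ constant for $s\ge1$. Define
$$f=c+\ell(f_0-c). \tag{5.2}$$

**Lemma 5.2.** The constant $Z$, the function $\omega$ and a radius $X$ can be chosen, independently of $n$ and of the vectors $v_i$, so that:

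(a) $\{x:\|\nabla f(x)\|<R\}=\Omega_0$, and $f=f_0$ on $\Omega_0$;

(b) $f=c+\ell(1)$ near every point at which $\|x\|>X$ or some $s_i\ge2\sigma$.

*Proof.* Where $\|x\|\le R+1$ and all $s_i\le\sigma$, we have
$$f_0\le Z_0:=\tfrac12(R+2)^2+\kappa N\sigma^2.$$
This region contains $\Omega_0$ and the ball $\|x\|\le\sigma/2$. Choose $Z>\max\{Z_0,R+1,4R/\sigma\}$.

Where $f_0<c$, the functions $f$ and $f_0$ agree. In particular they agree on $\Omega_0$.

Where $f_0\ge c$, we have $\|x\|>\sigma/2$. Since $\sigma<1$, at such a point
$$\langle\nabla f_0,x\rangle\ge f_0(x)-f_0(0)\ge c(x)-\tfrac12\ge R\|x\|,\qquad \langle\nabla c,x\rangle\ge R\|x\|.$$
The gradient of $f$ is a convex combination of these two gradients, so its norm is at least $R$. This proves (a).

Choose $X>R+1$ so that $\frac12(\|x\|-1)^2\ge c(x)+2$ for $\|x\|\ge X$. The growth of $\omega$ beyond $\sigma$ has not been restricted so far. Choose it so that $\frac\kappa3\omega(2\sigma)\ge Z\sqrt{1+X^2}+2$. At the points in (b) we then have $f_0\ge c+2$. ∎

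*Proof of Theorem 5.1.* By Lemmas 5.1 and 5.2, the function $f$ satisfies (C1)–(C3). Let $f^{(k)}$ be defined by (5.2), keeping only the terms $i\le k$ in $f_0$.

We claim that $f=f^{(k)}$ near every point $x$ such that
$$\|x\|>X\qquad\text{or}\qquad |\langle v_j,x\rangle|\le\sigma/4\ \text{ for all } j\ge k. \tag{5.3}$$
If $\|x\|>X$ or $s_k\ge2\sigma$, both functions equal $c+\ell(1)$ near $x$. Otherwise (5.1) gives $s_j\le s_k-3\sigma+\sigma/2<0$ for $j>k$, so the omitted terms vanish near $x$.

Choose the orthonormal vectors uniformly at random. We may assume that the method makes $N-1$ queries $x^1,\dots,x^{N-1}$ and outputs $x^N$. Simulate it by answering the $k$-th query with $f^{(k)}$. In this simulation, $x^k$ depends only on $v_0,\dots,v_{k-1}$ and the random choices of the method.

Conditionally on these, each $v_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension at least $n-N$. By Chebyshev's inequality, the probability that (5.3) fails for some $x^k$ is at most
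$$\frac{16N^2X^2}{\sigma^2(n-N)}.$$
For large $n$ this is less than $1/10$.

Outside this event, the simulation coincides with the run on $f$. Its output has $\|\nabla f(x^N)\|>1/2$, by (5.3) and Lemmas 5.1 and 5.2. Averaging gives one fixed choice of vectors for which this happens with probability at least $9/10$. ∎

The same construction says something about globally convex problems.

**Corollary 5.1.** Let $R$ and $N$ be as in Theorem 5.1, and let $n$ be sufficiently large. Suppose that a deterministic method halves the gradient norm in fewer than $N$ queries for every smooth function with $I\preceq\nabla^2f\preceq\kappa I$ on $R^n$. Then, for some such function, it queries a point whose gradient norm is at least $R$ times the initial one.

*Proof.* In the hard problem, continue $\omega$ beyond $\sigma$ with $0\le\omega''\le1$ instead, and use the resulting $f_0$. It has the required global bounds. By Lemma 5.1, neither $\Omega_0$ nor the values of $f_0$ on it change. A run whose queries stayed in $\Omega_0$ would coincide with the unsuccessful run on $f$. ∎

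Thus a method with the accelerated rate $\kappa^{1/2}$ must sometimes let the residual grow by a factor of order $\kappa^{1/4}$, both up to logarithms. On quadratics, by contrast, the iterates of the conjugate residual method attain that rate with nonincreasing residuals.

## 6. Conclusion

Under (C1)–(C3), the evaluation complexity of problem (2.1) for deterministic first-order methods in high dimension is given by (1.1), up to a factor $O(\log^2\kappa)$. The term $(\kappa/R)^{2/3}$ is the cost of knowing regularity only on a level set of the square sum. Neither randomization nor higher derivatives remove it.

Two questions are left open. When only products with the constraint Jacobian are counted, our exponent is $7/6$, while linear constraints give the lower exponent $1$ for deterministic methods (6). For Lagrange points that are not minimizers, the convexity in Lemma 4.2 fails, and we do not determine the optimal exponent. The constants in the algorithm were chosen for the proofs, and no computational experiments are reported.
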